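\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\NOR}{NOR}
\newcommand{\problemdef}[3]{%
  \begin{center}\begin{minipage}{0.95\linewidth}
  \textsc{#1}\\[3pt]
  \begin{tabular}{@{}l p{0.82\linewidth}@{}}
  \textbf{Input:} & #2\\ \textbf{Question:} & #3
  \end{tabular}
  \end{minipage}\end{center}}

\title{A Short Proof of the Parameterized Hardness of\\
Zonotope Containment and ReLU Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
One of the most basic questions about a ReLU network is whether its output is ever positive. Froese, Grillo, Hertrich, and Stargalla proved that, for networks with $\ell$ hidden layers and no biases, this question is W[$\ell$]-hard in the input dimension~$d$. They also showed that the Exponential Time Hypothesis rules out time $\rho(d)\cdot N^{o(d)}$ on inputs of length~$N$. For $\ell=1$, this gives the hardness of zonotope non-containment. Their proof has three separate constructions, each followed by a removal of biases.

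We prove the full theorem with a single construction, which has no biases to begin with. Its first layer tests whether the input encodes a clique. Every later layer evaluates NOR gates, with one neuron per gate, and represents ``true'' by the value of the clique test. The gates are then exact even on inputs that encode a clique only approximately, so no error has to be followed through the network.
\end{abstract}

\section{Introduction}

To verify a neural network with rectified linear unit (ReLU) activations, one has to show that no admissible input produces a forbidden output. In the plainest version, all inputs are admissible and the positive numbers are forbidden. Deciding whether a violation exists is the \emph{positivity} problem. For one hidden layer and no biases, it is the complement of \emph{zonotope containment} in a different notation \citep{FGS25}. Already in this case, it is NP-hard \citep{KA21,FGS25}.

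At fixed depth, a network of encoding length $N$ with $d$ inputs can be checked in $N^{\mathcal O(d)}$ time by visiting all its linear regions. \citet{FGHS25} asked whether $d$ has to appear in the exponent. The main theorem of \citet[Theorem~5.4]{FGHS26} says that it does: with $\ell$ hidden layers and no biases, positivity is W[$\ell$]-hard in~$d$, and the Exponential Time Hypothesis (ETH) excludes an exponent of~$o(d)$.

Their proof distinguishes three cases. For $\ell=1$, the nodes of a graph are labeled with a Sidon set. For even $\ell$, a monotone formula is simulated gate by gate. For odd $\ell\ge3$, the formula is antimonotone, and an input that selects a variable only partially leaves its negation partially true. This case needs further gadgets, sharpened gates, and an error analysis that depends on the fan-in. Finally, a homogenization lemma is applied to each of the three networks to remove its biases.

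\subsection{Our Contributions}

We prove the same theorem (Theorem~\ref{thm:main}) with one construction for all $\ell$, and with the same input dimension $k+1$ for source parameter~$k$. The proof uses only the textbook hardness of \textsc{Clique} and of weighted satisfiability. Table~\ref{tab:comparison} compares the two proofs.

\paragraph{Clique Test.}
In Section~\ref{sec:clique}, we build the first layer from copies of one bias-free tent function. The layer provides a test value $g$ and a value $a_v$ for each node $v$ of a graph. Wherever $g>0$, the input selects a clique, and $a_v\ge g$ on the clique while $a_v=0$ outside it. This already settles $\ell=1$.

\paragraph{Network Verification.}
The main new step is in Section~\ref{sec:verification}. In the usual NOR neuron $\max(0,1-\sum_j a_j)$, we replace the constant $1$ by~$g$. If $g>0$ and each argument is either $0$ or at least $g$, then the output is exactly $0$ or exactly~$g$. If $g\le0$, the gate is switched off. This one change removes the bias, rejects invalid inputs, and makes an error analysis unnecessary. NOR is also the only gate we need, since the hard formulas for even and for odd $\ell$ are both NOR formulas of depth~$\ell$.

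\paragraph{Zonotope Containment.}
In Section~\ref{sec:zonotopes}, we recall how the case $\ell=1$ translates to zonotopes.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{FGHS26} & This paper\\
\midrule
Constructions & three & one\\
First-layer gadgets & node, edge, and distinctness gadgets & one tent\\
Code for a pair of nodes & sum of two Sidon labels & $nu+v$\\
Gate gadgets & four & one, a single neuron\\
Inexact inputs & two inductions, one with a tolerance $\varepsilon$ & the inequality $a_v\ge g$\\
Biases & removed by a lemma, applied three times & never introduced\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\end{table}

\subsection{Further Related Work}

We keep the overall plan of \citet{FGHS26}: one input per selected node, sums of three-neuron spikes, an extra input that sets the scale, and one layer per level of a normalized formula. They also use the NOR neuron with constant $1$, for innermost conjunctions.

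The positional code for pairs of nodes is not new either. It appears in the hardness proof for maximum feasible subsystems by \citet[Section~5]{GKRW09}, and with slabs in place of hyperplanes in the work of \citet{CCN18} on robust fitting. Closest to Section~\ref{sec:clique} is \citet{Myr26}, who uses this code instead of Sidon sets to prove W[1]-hardness of non-surjectivity for residual networks. That reduction uses trapezoids with biases and homogenizes them afterwards. Our only real saving over its clique test is that we avoid this last step. Another reduction in the same paper uses terms $\max(0,p-s)$ for clauses, where the scale $p$ is an input coordinate. We have not seen the output of a validity test used as the scale, and we know of no proof of W[$\ell$]-hardness for $\ell\ge2$ other than the original one.

For the related problem of maximizing a norm over a zonotope, see \citet{DJ26}, \citet{Das26}, and the references therein.

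\section{Preliminaries}

\paragraph{Notation.}
We write $[n]\coloneqq\{1,\dots,n\}$ and $s_+\coloneqq\max(0,s)$. Graphs are undirected and have no loops. The \emph{zonotope} with generators $w_1,\dots,w_m\in\R^d$ is $\{\sum_j\lambda_jw_j:\lambda\in[0,1]^m\}$.

\paragraph{ReLU Networks.}
An \emph{$(\ell+1)$-layer ReLU network} has $d$ inputs, $\ell$ hidden layers, and one output. Each hidden neuron applies $s\mapsto s_+$ to an affine function of the preceding layer, and the output is an affine function of the last hidden layer. The network is \emph{bias-free} if all these functions are linear. Weights are rational, and $N$ is the bit-length of an instance.

\paragraph{Formulas.}
A set $K\subseteq[n]$ \emph{satisfies} a formula in the variables $z_1,\dots,z_n$ if the formula holds when exactly the $z_v$ with $v\in K$ are true. An \emph{$\ell$-normalized} formula has $\ell$ alternating levels of conjunctions and disjunctions above its literals, with a conjunction at the top. A \emph{NOR formula} of depth $0$ is a variable. A NOR formula of depth $r\ge1$ has the form $\NOR(H_1,\dots,H_m)$ with all $H_j$ of depth $r-1$, and it is true if and only if no $H_j$ is true. We allow $m=0$, which gives an always true formula of any depth $r\ge1$.

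\paragraph{Parameterized Complexity.}
See \citet{DF13} for the classes W[$\ell$] and \citet{IP01} for the ETH. We only need that W[$\ell$]-hardness is preserved by polynomial-time reductions that bound the new parameter by a computable function of the old one.

\subsection{Problem Definitions}

The following problems are parameterized by~$d$.
\begin{itemize}
\item \textsc{$(\ell+1)$-Layer ReLU Positivity}: Does the function $f\colon\R^d\to\R$ of a given $(\ell+1)$-layer network take a positive value?
\item \textsc{$(\ell+1)$-Layer ReLU Surjectivity}: Does it take every real value?
\item \textsc{Zonotope Non-Containment}: Given generators of zonotopes $Z,Z'\subset\R^d$, is $Z\not\subseteq Z'$?
\end{itemize}
We reduce from two standard problems with parameter $k$.

\problemdef{Clique}
{A graph $G=([n],E)$ and $k\in[n]$.}
{Is there a \emph{$k$-clique}, that is, a set of $k$ pairwise adjacent nodes?}

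This problem is W[1]-hard \citep{DF13}. Under the ETH, there is no function $\rho$ for which it can be solved in $\rho(k)\cdot n^{o(k)}$ time \citep{CHKX06}.

\problemdef{Weighted (Anti)Monotone $\ell$-Normalized SAT}
{An $\ell$-normalized formula in $z_1,\dots,z_n$ and $k\in[n]$. All literals are positive if $\ell$ is even, and all are negative if $\ell$ is odd.}
{Does some set of size $k$ satisfy the formula?}

This problem is W[$\ell$]-hard for each $\ell\ge2$ (\citealp{DF13}; \citealp[Chapter~7]{FG06}).

\section{Reduction from \textsc{Clique}}\label{sec:clique}

We begin with the first hidden layer, which is the same for every depth.

\begin{proposition}\label{prop:clique}
Given a graph $G=([n],E)$ and $k\in[n]$, one can construct in polynomial time a bias-free ReLU layer with input $(x,y)\in\R^k\times\R$ and linear combinations $g$ and $a_1,\dots,a_n$ of its neurons such that all $a_v$ are nonnegative and the following holds for $K=K(x,y)\coloneqq\{v\in[n]:a_v(x,y)>0\}$.
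\begin{itemize}
\item[(a)] At every point with $g>0$, the set $K$ is a $k$-clique and $a_v\ge g$ for all $v\in K$.
\item[(b)] If $x\in[n]^k$ lists the nodes of a $k$-clique, then $g(x,1)=1$ and $K(x,1)$ is that clique.
\end{itemize}
\end{proposition}

\begin{proof}
Three bias-free neurons compute the \emph{tent}
\[
\Lambda(s,y)\coloneqq(2s+y)_+ +(2s-y)_+-(4s)_+=(|y|-2|s|)_+ .
\]
Indeed, as functions of $s$, both expressions vanish for $|s|\ge|y|/2$, equal $|y|$ at $s=0$, and are affine in between. In particular, $|y|=\Lambda(0,y)$ is a tent. For $1\le i\le j\le k$ and $u,v\in[n]$, let
\[
t_{ij}^{uv}\coloneqq\Lambda\big(n(x_i-uy)+(x_j-vy),\,y\big),
\qquad
R_{ij}\coloneqq\begin{cases}
\{(v,v):v\in[n]\} & \text{if } i=j,\\
\{(u,v):\{u,v\}\in E\} & \text{if } i<j.
\end{cases}
\]
From these $\mathcal O(k^2n^2)$ tents, we form
\[
q_{ij}\coloneqq\sum_{(u,v)\in R_{ij}}t_{ij}^{uv},
\qquad
g\coloneqq|y|-\sum_{i\le j}\big(|y|-q_{ij}\big),
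\qquad
a_v\coloneqq\sum_{i=1}^k t_{ii}^{vv}\ge0 .
\]
If $y=0$, all tents vanish and $g=0$. Otherwise, replacing $(x,y)$ by $(x/y,1)$ divides every tent by $|y|$. We may therefore assume $y=1$.

Now $t_{ij}^{uv}\in[0,1]$, and it is positive exactly when $nx_i+x_j$ is at distance less than $1/2$ from the integer $nu+v$. This integer determines $(u,v)\in[n]^2$, so for fixed $i,j$ at most one of the $t_{ij}^{uv}$ is positive. Hence all $q_{ij}\le1$, and the definition of $g$ gives $g\le q_{ij}$ for all $i\le j$.

For (a), let $g>0$. Then each $q_{ii}$ has exactly one positive term, say $t_{ii}^{v_iv_i}$, and this term is at least~$g$. Thus $K=\{v_1,\dots,v_k\}$, $a_{v_i}\ge g$, and $(n+1)|x_i-v_i|<1/2$. For $i<j$, it follows that
\[
|n(x_i-v_i)+(x_j-v_j)|<1/2 ,
\]
so $(v_i,v_j)$ is the unique pair $(u,v)$ with $t_{ij}^{uv}>0$. Since $q_{ij}\ge g>0$, this pair belongs to $R_{ij}$. The nodes $v_1,\dots,v_k$ are therefore pairwise adjacent, and in particular distinct.

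For (b), each $q_{ij}$ contains the term $t_{ij}^{x_ix_j}=1$, and its other terms vanish. Hence $g=1$ and $K=\{x_1,\dots,x_k\}$.
\end{proof}

In particular, $g$ is computed by a bias-free 2-layer network, and it takes a positive value if and only if $G$ has a $k$-clique.

\section{Hardness of Positivity and Related Problems}\label{sec:verification}

We now turn to the main theorem.

\begin{theorem}[{\citealp[Theorems~5.3 and~5.4]{FGHS26}}]\label{thm:main}
Fix $\ell\ge1$. Already on bias-free networks, \textsc{$(\ell+1)$-Layer ReLU Positivity} with parameter $d$ is \textnormal{W[$\ell$]}-hard, and an algorithm with running time $\rho(d)\cdot N^{o(d)}$, for any function $\rho$, would refute the ETH.
\end{theorem}

For the proof, we first put a formula on top of the clique test.

\begin{lemma}\label{lem:nor}
Fix $\ell\ge1$. Given $G$ and $k$ as in Proposition~\ref{prop:clique} and a NOR formula $F$ of depth $\ell$ in $z_1,\dots,z_n$, one can construct in polynomial time a bias-free $(\ell+1)$-layer network computing a function $f\colon\R^{k+1}\to\R$ with the following property: $f=g$ at all points where $g>0$ and $K$ satisfies $F$, and $f\le0$ at all other points.
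\end{lemma}

\begin{proof}
Let $g_1\coloneqq g$ and $g_{r+1}\coloneqq(g_r)_+$. For a variable $H=z_v$, let $a_H\coloneqq a_v$. For a subformula $H=\NOR(H_1,\dots,H_m)$ of depth $r$, let
\[
f_H\coloneqq g_r-\sum_{j=1}^m a_{H_j},\qquad a_H\coloneqq(f_H)_+ .
\]
The first hidden layer is that of Proposition~\ref{prop:clique}. For $1\le r<\ell$, hidden layer $r+1$ consists of the neuron $g_{r+1}$ and one neuron $a_H$ for each subformula $H$ of depth~$r$. The output is $f\coloneqq f_F$.

At a point with $g\le0$, we have $f\le g_\ell\le0$, since all $a_H$ are nonnegative. At a point with $g>0$, all $g_r$ equal $g$, and we claim that every subformula $H$ has
\[
a_H\ge g\ \text{ if $K$ satisfies $H$},\qquad a_H=0\ \text{ otherwise}.
\]
For variables, this is Proposition~\ref{prop:clique}(a) and the definition of $K$. Suppose it holds for the arguments of $H=\NOR(H_1,\dots,H_m)$. If $K$ satisfies $H$, then all $a_{H_j}$ vanish, so $f_H=g$. Otherwise, some $a_{H_j}$ is at least $g$, so $f_H\le0$. This proves the claim, and the step for $H=F$ proves the lemma.
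\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:clique} and Lemma~\ref{lem:nor},
\[
f\text{ takes a positive value}\iff\text{some $k$-clique of $G$ satisfies $F$}.
\]
The network has input dimension $d=k+1$. It remains to choose $G$ and $F$.

Taking $F$ to be always true gives a reduction from \textsc{Clique} with $N=n^{\mathcal O(1)}$. This proves W[1]-hardness. It also proves the ETH bound for every $\ell$, because a running time of $\rho(d)\cdot N^{o(d)}$ becomes $\rho(k+1)\cdot n^{o(k)}$.

For $\ell\ge2$, let $(\Phi,k)$ be an instance of \textsc{Weighted (Anti)Monotone $\ell$-Normalized SAT}. Take $G$ to be complete, so that every set of size $k$ is a clique. Obtain $F$ from $\Phi$ by deleting all negation signs and replacing every connective by NOR. This turns each conjunction into an equivalent formula and each disjunction into its negation. For the innermost connectives, which are disjunctions of variables or conjunctions of negated variables, this is the definition of NOR. For the others, it follows inductively from
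\[
\bigwedge_j D_j\equiv\NOR(\neg D_1,\dots,\neg D_m)
\qquad\text{and}\qquad
\neg\bigvee_j C_j\equiv\NOR(C_1,\dots,C_m).
\]
As $\Phi$ is a conjunction, $F$ is equivalent to $\Phi$. This proves W[$\ell$]-hardness.
\end{proof}

The same network also yields Theorem~5.9 and Corollary~5.5 of \citet{FGHS26}.

\begin{corollary}
Fix $\ell\ge1$. Both lower bounds of Theorem~\ref{thm:main} hold for \textsc{$(\ell+1)$-Layer ReLU Surjectivity}. They also hold for any multiplicative approximation of the maximum of an $(\ell+1)$-layer network on a box.
\end{corollary}

\begin{proof}
On a yes-instance, $f(x,1)=1$ for some $x\in[n]^k$. On a no-instance, $f\le0=f(0,0)$. So the maximum of $f$ on $[0,n]^{k+1}$ is at least $1$ in the first case and $0$ in the second.

For surjectivity, carry $|y|$ through the hidden layers and output $h\coloneqq2f-|y|$. Since $K(0,1)=\emptyset$ is not a $k$-clique, we have $f(0,1)\le0$ and thus $h(0,1)<0$. Moreover, $h(\lambda x,\lambda y)=\lambda h(x,y)$ for all $\lambda\ge0$. Hence $h$ is surjective if and only if it takes a positive value, which happens exactly on yes-instances.
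\end{proof}

\section{Hardness of Zonotope Non-Containment}\label{sec:zonotopes}

The step from 2-layer networks to zonotopes is due to \citet{FGS25}. We include it for completeness.

\begin{theorem}[{\citealp[Theorem~6.1]{FGHS26}}]
\textsc{Zonotope Non-Containment} with parameter $d$ is \textnormal{W[1]}-hard, and an algorithm with running time $\rho(d)\cdot N^{o(d)}$, for any function $\rho$, would refute the ETH.
\end{theorem}

\begin{proof}
Take $g$ from Proposition~\ref{prop:clique} and move the absolute values of its coefficients into the neurons. With $\xi=(x,y)\in\R^{k+1}$, this gives
\[
g(\xi)=\sum_j(w_j^\top\xi)_+-\sum_j({w'_j}^{\top}\xi)_+
=\max_{p\in Z}p^\top\xi-\max_{p\in Z'}p^\top\xi ,
\]
where $Z$ and $Z'$ are the zonotopes generated by the $w_j$ and by the $w'_j$. If $Z\subseteq Z'$, then $g\le0$. Otherwise, some hyperplane strictly separates a point of $Z$ from $Z'$, and a suitable normal vector $\xi$ has $g(\xi)>0$. Hence $Z\not\subseteq Z'$ if and only if $G$ has a $k$-clique.
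\end{proof}

\section{Conclusion}

We obtained the hardness of ReLU positivity at every fixed depth from one network, which is positive somewhere exactly when some $k$-clique satisfies a given NOR formula. The gates rely on a single property of the first layer: wherever $g>0$, each $a_v$ is either zero or at least~$g$. They can therefore be placed on top of any other test with this property. Our argument gives only lower bounds, and it does not address the question of \citet{FGHS26} whether positivity with $\ell$ hidden layers belongs to W[$\ell$].

\end{document}
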